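\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}\ }

\title{Multivariable Self-Tuning Regulation with an Unknown Gain Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies greedy control of an unknown linear system with $m$ inputs and $m$ outputs. At each time the model is fitted by least squares, and the input is chosen so that the predicted output equals its target. This is the self-tuning regulator of \AA str\"om and Wittenmark. It inverts an estimated gain matrix that may be arbitrarily close to singular, and existing guarantees for $m\ge2$ either take the gain as known or alter the algorithm. We show that no alteration is needed. For minimum-phase systems with unit delay, any bounded reference, and independent subgaussian noise with a bounded density, the regulator is almost surely stable and its estimates are strongly consistent. The result covers multivariable ARX models without any coprimeness condition, as well as controllable state-space models. The cumulative regret is asymptotic to $\tr(\Sigma)\log\det\Lambda_T$, where $\Sigma$ is the covariance of the output noise and $\Lambda_T$ is the expected design matrix of the oracle controller. Under Gaussian noise, a lower bound shows that no admissible rule improves on this, except on a null set of systems.
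\end{abstract}

\noindent\textbf{Keywords:} online control, certainty equivalence, least squares, logarithmic regret.

\section{Introduction}

Learning to control an unknown linear system is a basic problem of sequential decision making, and a standard test case for reinforcement learning. The simplest strategy is certainty equivalence, which estimates the model and acts as if the estimate were correct. Such a greedy strategy can fail, because the data it generates may never contradict a wrong estimate \cite{LR82}. Most algorithms with guarantees therefore add optimism, random probing, or projection onto a known set \cite{AS11,SF20,SMKK}. Whether these additions are needed is an old question. We first describe the framework and then review the closest results.

Specifically, we consider a system with observed state $x_t\in\R^n$, input $u_t\in\R^m$ and output $y_t\in\R^m$:
\begin{equation}\label{eq:model}
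x_{t+1}=Ax_t+Bu_t+Ew_{t+1},\qquad y_t=Cx_t,
\end{equation}
where $\{w_t\}$ is noise and the matrices are unknown. This includes autoregressive models with exogenous inputs (ARX); see Remark~\ref{rk:arx}. The goal is to keep $y_t$ close to a reference $y_t^*$. The \emph{self-tuning regulator}, proposed by \AA str\"om and Wittenmark \cite{AW73} and extended to several inputs by Borison \cite{B79}, regresses $y_{t+1}$ on $(x_t,u_t)$ and solves the fitted equation for the input. To do so it inverts an estimate of the \emph{gain} $CB$, and nothing in the algorithm keeps that estimate away from the singular matrices.

Goodwin, Ramadge and Caines \cite{GRC81} prove stability and optimality when least squares is replaced by a stochastic gradient method. For least squares and Gaussian noise, Kumar \cite{K90} obtains convergence outside an unspecified null set of scalar systems. Guo and Chen \cite{GC91} cover every minimum-phase system, including multivariable ones, provided that the gain is known or its estimate is modified whenever it is nearly singular. For scalar ARX models of orders $(p,q)$ and noise variance $\sigma^2$, Lai and Wei \cite{LW87} attain the regret $\sigma^2(p+q-1)\log T$ with the help of probing inputs, and Guo \cite{G95} proves logarithm laws without probing.

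For a \emph{scalar} unknown gain, the unmodified algorithm was recently analyzed by Liu \cite{Liu26}, which is the work closest to ours. It establishes stability, consistency and a logarithm law for every bounded reference, by way of a logarithmic lower bound on the information. To our knowledge, the question has remained open for every $m\ge2$, even with Gaussian noise and zero reference.

The matrix case has an obstacle of its own. With one input, a value of $u_t$ that is very large compared with the state determines the gain accurately. With several inputs it does so in one direction only. The estimate may remain nearly singular, and there is no a priori bound on the next input. Moreover, very large inputs can remove the small estimation errors that are the regulator's only source of exploration.

\subsection{Our contributions}

First, we prove that the unmodified regulator is stable for every $m$, and that its trajectory converges to that of an oracle who knows the system (Theorem~\ref{thm:consistent}). It needs no prior information on the gain matrix, no stabilizing controller and no exploration phase. The open-loop system may be unstable, and no null set of systems is excluded.

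Second, we show that all estimated coefficients converge, with squared error $O(\log\log t/\log t)$. This holds even when the oracle's trajectory does not identify the model, as happens with zero reference.

Third, we find the exact first-order behavior of the regret for every bounded reference (Theorem~\ref{thm:law}), and prove a matching lower bound for all admissible rules under Gaussian noise (Theorem~\ref{thm:lower}).

Finally, the proof rests on two facts about large inputs. The estimated gain cannot remain nearly singular, because two consecutive control equations would then confine the noise to a thin slab (Lemma~\ref{lem:growth}). Also, the number of times before $T$ at which the closed loop fails to contract above a polylogarithmic level is bounded in terms of the dimension alone (Lemma~\ref{lem:few}).

\subsection{More on learning in linear systems}

When inputs are penalized, as in the usual linear-quadratic problem, the optimal regret is of order $\sqrt T$ in general \cite{SF20}, although it can be polylogarithmic when part of the model is known \cite{CCK20}. For scalar ARX models without an input penalty, Singh et al.\ \cite{SMKK} give finite-time bounds for an algorithm with probing and clipping. For singular input penalties, Vignola, Zeilinger and Lee \cite{VZL26} obtain $O(\log^2T)$ expected regret after an initial exploration phase, under an identifiability condition. Bercu and V\'azquez \cite{BV10} study estimation in multivariable tracking with known gain and added excitation.

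Our statements are almost sure and asymptotic, so they do not imply the finite-time bounds in \cite{SMKK,VZL26}. We also assume independent noise, whereas \cite{GC91,Liu26} allow martingale differences.

\subsection{Outline and notations}

Section~\ref{sec:form} defines the problem and the algorithm, and Section~\ref{sec:results} states the results. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs and the standard inequalities that we use.

\smallskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $M'$ for the transpose, $M^+$ for the pseudoinverse, $(a;b)$ for vertical stacking, and $\preceq$ for the semidefinite order. Intervals of time consist of integers. The letters $K$ and $c$ denote deterministic positive constants, which depend only on the system, the noise law, the bound on the reference and the initialization, and may change between occurrences. Constants hidden in $O(\cdot)$, and thresholds implied by ``for all large'', may be random.

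\section{Problem Formulation and the Self-Tuning Regulator}\label{sec:form}

Let $x_0$ be deterministic, and let $\{y_t^*\}$ be a bounded deterministic sequence. Put
\[
d=n+m,\qquad \phi_t=(x_t;u_t)\in\R^d,\qquad \Theta=C[A,B],\qquad \varepsilon_t=CEw_t,
\]
so that $y_{t+1}=\Theta\phi_t+\varepsilon_{t+1}$. An \emph{admissible rule} chooses $u_t$ as a measurable function of the observations up to time $t$ and of a random seed independent of the noise. Its regret is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=0}^{T-1}\|e_t\|^2,\qquad\text{where}\quad e_t:=\Theta\phi_t-y_{t+1}^*=y_{t+1}-y_{t+1}^*-\varepsilon_{t+1}.
\end{equation}
Thus $\|e_t\|^2$ is the conditional mean squared tracking error in excess of that of an oracle, who makes $e_t=0$. We extend the noise to $t\le0$ by independent copies, and let $\cF_t$ be generated by the seed and $\{w_s:s\le t\}$.

\subsection{The algorithm}

Fix a $d\times d$ matrix $V_0\succ0$ and an $m\times d$ matrix $\Theta_0$. Denote by $\widehat B_t$ the last $m$ columns of $\Theta_t$, and suppose that $\widehat B_0$ is invertible. At each time $t\ge0$ the regulator does the following.
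\begin{enumerate}
\item (Input selection) Choose $u_t$ to solve $\Theta_t\phi_t=y_{t+1}^*$.
\item (Least squares update) Observe $y_{t+1}$ and $x_{t+1}$, put $\eta_{t+1}=y_{t+1}-\Theta_t\phi_t$, and set
\begin{equation}\label{eq:update}
V_{t+1}=V_t+\phi_t\phi_t',\qquad k_t=V_{t+1}^{-1}\phi_t,\qquad \Theta_{t+1}=\Theta_t+\eta_{t+1}k_t'.
\end{equation}
\end{enumerate}
Let $k_t^u$ be the last $m$ entries of $k_t$, and let $a_t=(\widehat B_t')^{-1}k_t^u$. Then
\begin{equation}\label{eq:det}
\widehat B_{t+1}=(I+\eta_{t+1}a_t')\widehat B_t,\qquad \det\widehat B_{t+1}=(1+a_t'\eta_{t+1})\det\widehat B_t.
\end{equation}
Since $\eta_{t+1}=e_t+\varepsilon_{t+1}$, all $\widehat B_t$ are almost surely invertible when $\varepsilon_t$ has a density, and the algorithm is then well defined; cf.\ \cite{MC85}.

\section{Regret analysis for the self-tuning regulator}\label{sec:results}

\subsection{Assumptions}

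We use the following conditions.

\medskip
\noindent(C.I) $CB$ is invertible, and $A+B\Pi$ has spectral radius less than one, where $\Pi=-(CB)^{-1}CA$.

\medskip
\noindent(C.II) The vectors $w_t\in\R^{n_w}$ are i.i.d., centered and subgaussian, and have a bounded Lebesgue density. Further, $\rank E=n_w$ and $\rank CE=m$.

\medskip
\noindent(C.III) The pair $(A,[B,E])$ is controllable.

\medskip
Condition (C.I) is the usual assumption of unit delay and minimum phase. It says that the oracle's feedback $\Pi$ exists and stabilizes the system. Under (C.II), $\varepsilon_t$ has a density and $\Sigma:=\operatorname{Cov}(\varepsilon_t)\succ0$. Condition (C.III) excludes components of the state that are affected by neither the input nor the noise. It is automatic when $E=I$.

\begin{remark}\label{rk:arx}
For $p,q\ge1$, consider the multivariable ARX model
\begin{equation}\label{eq:arx}
y_{t+1}=\sum_{i=1}^pA_iy_{t+1-i}+\sum_{j=1}^qB_ju_{t+1-j}+w_{t+1}.
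\end{equation}
It has the form \eqref{eq:model} with $x_t=(y_t;\dots;y_{t-p+1};u_{t-1};\dots;u_{t-q+1})$, $CB=B_1$ and $CE=I$. Condition (C.III) always holds, since $(w_t,u_t)$ can give $(y_t,u_t)$ arbitrary values. Condition (C.I) holds if $\det\sum_jB_jz^{j-1}\ne0$ for $|z|\le1$. Indeed, without noise the feedback $\Pi$ gives $y_t=0$ for $t\ge1$, and then $u_t\to0$. In particular, common factors and overestimated orders are allowed.
\end{remark}

Next we describe the oracle's trajectory. Let $v_t=\Theta\phi_t=y_{t+1}^*+e_t$. Under any rule $u_t=\Pi x_t+(CB)^{-1}v_t$, and hence
\begin{equation}\label{eq:rec}
\phi_t=F\phi_{t-1}+Hv_t+Gw_t\qquad(t\ge1),
\end{equation}
where $F=(I;\Pi)[A,B]$, $G=(I;\Pi)E$ and $H=(0;(CB)^{-1})$. The matrix $F$ has the same nonzero eigenvalues as $A+B\Pi$, so it is stable. Also $\Theta F=0$, $\Theta G=0$ and $\Theta H=I$. Define
\[
\mu_t=\sum_{j=0}^{t-1}F^jHy^*_{t+1-j},\qquad \xi_t=\sum_{j\ge0}F^jGw_{t-j},\qquad \phi_t^\circ=\mu_t+\xi_t .
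\]
Up to a geometrically decaying term, $\phi^\circ_t$ is the oracle's regressor. Its expected design matrix is
\begin{equation}\label{eq:Lambda}
\Lambda_T=I+\sum_{t<T}(\mu_t\mu_t'+\Gamma),\qquad \Gamma:=\Exp[\xi_t\xi_t'].
\end{equation}
Since $\mu_t$ is bounded and $\Gamma\neq0$, the quantity $\log\det\Lambda_T$ is of exact order $\log T$.

\subsection{Stability and consistency}

\begin{theorem}\label{thm:consistent}
Under \textup{(C.I)--(C.III)}, the self-tuning regulator satisfies, almost surely,
\[
\liminf_{t\to\infty}\frac{\lambda_{\min}(V_t)}{\log t}>0,\qquad
\|\Theta_t-\Theta\|^2=O\Big(\frac{\log\log t}{\log t}\Big),\qquad
\phi_t-\phi^\circ_t\to0 .
\]
In particular, $T^{-1}\sum_{t<T}\|\phi_t\|^2=O(1)$ and $T^{-1}\sum_{t=1}^T(y_t-y_t^*)(y_t-y_t^*)'\to\Sigma$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

Since $\Theta\Gamma=0$, with zero reference the oracle leaves at least $m$ directions unexcited. The information in those directions comes from the regulator's own errors.

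\subsection{The logarithm law and its optimality}

\begin{theorem}\label{thm:law}
Under \textup{(C.I)--(C.III)}, the self-tuning regulator satisfies, almost surely,
\[
\frac{1}{\log\det\Lambda_T}\sum_{t<T}e_te_t'\to\Sigma,\qquad\text{and hence}\qquad \frac{R_T}{\log\det\Lambda_T}\to\tr\Sigma .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

\begin{corollary}
If in addition $y_t^*\equiv0$, then $R_T/\log T\to\rank(\Gamma)\tr\Sigma$ almost surely. When $E=I$ we have $\rank\Gamma=n$. For the model \eqref{eq:arx} we have $mp\le\rank\Gamma\le m(p+q-1)$.
\end{corollary}
\begin{proof}
Here $\Lambda_T=I+T\Gamma$. The range of $\Gamma$ contains that of $G$ and is contained in that of $(I;\Pi)$. For \eqref{eq:arx}, the first $p$ blocks of $\xi_t$ are $w_t,\dots,w_{t-p+1}$.
\end{proof}

Next we show that the constant cannot be improved. For $\Delta\in\R^{n_w\times d}$, let \emph{system $\Delta$} be \eqref{eq:model} with $[A,B]$ replaced by $[A,B]+E\Delta$. This family consists of all pairs $(A,B)$ when $E=I$, and of all ARX models of orders $(p,q)$ in the case of \eqref{eq:arx}.

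\begin{theorem}\label{thm:lower}
Assume \textup{(C.II)} with Gaussian noise, and fix an admissible rule, which may depend on everything except $\Delta$. For Lebesgue-almost every $\Delta$ such that system $\Delta$ satisfies \textup{(C.I)},
\[
\liminf_{T\to\infty}\frac{R_T}{\log\det\Lambda_T}\ge\tr\Sigma\qquad\text{almost surely},
\]
where $R_T$ and $\Lambda_T$ refer to system $\Delta$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\section{Upper bound: proofs of Theorems \ref{thm:consistent} and \ref{thm:law}}\label{sec:upper}

The strategy is as follows. We show that the trajectory grows at most polynomially, and that it has only a bounded number of bursts before time $T$. Some long window therefore contains no burst. On that window the regulator's errors excite every direction, which makes the estimate accurate enough to prevent all later bursts.

Throughout this section we assume (C.I)--(C.III), and write
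\[
\tTh_t=\Theta-\Theta_t,\qquad W_t=\tr(\tTh_tV_t\tTh_t'),\qquad h_t=\phi_t'V_t^{-1}\phi_t,\qquad D_t=\log\frac{\det V_t}{\det V_0}=\sum_{s<t}\log(1+h_s).
\]
For the regulator $e_t=\tTh_t\phi_t$, so $\|e_t\|^2\le W_th_t$. The first lemma is classical \cite{LW82,GC91}.

\begin{lemma}\label{lem:energy}
Almost surely, $W_t+\frac12\sum_{s<t}\|e_s\|^2/(1+h_s)\le2\tr(\Sigma)D_t+O(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

\begin{lemma}\label{lem:growth}
Almost surely, $\|\phi_t\|\le(t+\max_{s<t}\|\phi_s\|)^K$ for all large $t$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:growth}.
\end{proof}

Fix a norm $\|\cdot\|_*$ in which $F$ is a strict contraction. By \eqref{eq:rec}, there are constants $\kappa,\rho\in(0,1)$ such that $\|e_t\|\le\kappa\|\phi_t\|$ implies $\|\phi_t\|_*\le\rho\|\phi_{t-1}\|_*+K(1+\|w_t\|)$. For $L\ge1$, call $t$ an \emph{$L$-burst} if
\[
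\|\phi_t\|^2\ge L\quad\text{and}\quad\|e_t\|>\kappa\|\phi_t\| .
\]
Every $t\ge1$ that is not an $L$-burst satisfies
\begin{equation}\label{eq:contract}
\|\phi_t\|_*\le\rho\|\phi_{t-1}\|_*+K(\sqrt L+\|w_t\|).
\end{equation}
We count bursts by a variant of the elliptical potential argument \cite[Chapter 19]{LS20}, with a potential that does not grow with time. Let $\Phi_t=\log\det(I+LV_t^{-1})$ and $\bar h_t=\phi_t'(V_t+LI)^{-1}\phi_t$. Then
\begin{equation}\label{eq:Phi}
\Phi_t-\Phi_{t+1}=\log\frac{1+h_t}{1+\bar h_t}\ge0,\qquad 0\le\Phi_t\le d\log(1+KL).
\end{equation}

\begin{lemma}\label{lem:few}
If $L$ exceeds a constant and $\max_{t\le T}W_t\le\kappa^2\sqrt L/2$, then $[0,T]$ contains at most $3d$ $L$-bursts.
\end{lemma}
\begin{proof}
At a burst, $1+\bar h_t\le2\|\phi_t\|^2/L$ and $h_t\ge\kappa^2\|\phi_t\|^2/W_t\ge2\|\phi_t\|^2/\sqrt L$. Hence $\Phi_t-\Phi_{t+1}\ge\frac12\log L$, and the claim follows from \eqref{eq:Phi}.
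\end{proof}

\begin{lemma}\label{lem:poly}
Almost surely, for all large $T$,
\[
\max_{t\le T}\|\phi_t\|\le T^K,\qquad D_T+\max_{t\le T}W_t+\sum_{t<T}\frac{\|e_t\|^2}{1+h_t}\le K\log T .
\]
\end{lemma}
\begin{proof}
Let $Z_t=\max_{s\le t}\|\phi_s\|$ and $M=T+\log(2+Z_T)$. For large $T$ we have $\max_{1\le t\le T}\|w_t\|\le M$ and $Z_0\le M$. By Lemma~\ref{lem:energy}, $\max_{t\le T}W_t\le KM$. So Lemma~\ref{lem:few} applies with $L=M^4$, and $[1,T]$ splits into at most $6d+1$ pieces, each a single burst or an interval without bursts.

Across each piece, $M+Z_t$ is raised to at most a fixed power. For an interval without bursts this follows from \eqref{eq:contract}. For a burst it follows from Lemma~\ref{lem:growth}, because the finitely many times excepted there have $\|\phi_t\|\le T$ once $T$ is large. Therefore $Z_T\le(T+\log(2+Z_T))^K$, which forces $Z_T\le(2T)^K$ for large $T$. The other bounds follow from Lemma~\ref{lem:energy}.
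\end{proof}

The bound $W_t\le K\log t$ is too weak for consistency, since $\lambda_{\min}(V_t)$ may itself be only logarithmic. It improves on intervals where the trajectory is close to the oracle's. Let $\zeta_t=\phi_t-\phi_t^\circ$. Under any rule,
\begin{equation}\label{eq:zeta}
\zeta_t=F\zeta_{t-1}+He_t,\quad e_t=\Theta\zeta_t\quad(t\ge1),\qquad
\sum_{\tau\le s<t}\|\zeta_s\|^2\le K\Big(\|\zeta_\tau\|^2+\sum_{\tau<s<t}\|e_s\|^2\Big).
\end{equation}
From now on $\ell$ is a large integer, $T=2^\ell$ and $L=\ell^{12}$. By subgaussianity and the Borel--Cantelli lemma, almost surely for all large $\ell$,
\begin{equation}\label{eq:max}
\max_{0\le t\le T}\big(\|w_t\|^2+\|\phi^\circ_t\|^2\big)\le K\ell .
\end{equation}
Call $[\tau,t)$ \emph{calm} if $\sum_{\tau\le s<t}\|\zeta_s\|^2\le\ell^5$. For a given starting time $\tau$, put
\[
U_t=\sum_{\tau\le s<t}\phi_s\phi_s',\qquad S_t=\sum_{\tau\le s<t}\phi_s\varepsilon_{s+1}',\qquad \Lambda_{\tau,t}=LI+\sum_{\tau\le s<t}(\mu_s\mu_s'+\Gamma).
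\]
From \eqref{eq:update} and $V_t\succeq V_\tau$,
\begin{equation}\label{eq:restart}
\tTh_tV_t=\tTh_\tau V_\tau-S_t',\qquad W_t\le2W_\tau+2\tr(S_t'V_t^{-1}S_t).
\end{equation}

\begin{lemma}\label{lem:calm}
Assume only \textup{(C.I)} and \textup{(C.II)}. Consider any admissible rule, with $V_t=V_0+\sum_{s<t}\phi_s\phi_s'$, and let $\tau=\tau(\ell)$ be deterministic. Almost surely, for all large $\ell$ and all $t\in[\tau,T]$ such that $[\tau,t)$ is calm,
\begin{enumerate}
\item[(a)] $(1-\ell^{-2})\Lambda_{\tau,t}\preceq U_t+LI\preceq(1+\ell^{-2})\Lambda_{\tau,t}$;
\item[(b)] $\|\sum_{\tau\le s<t}\zeta_s\varepsilon_{s+1}'\|\le\ell^3$;
\item[(c)] $\tr(S_t'V_t^{-1}S_t)\le K\log\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:calm}.
\end{proof}

For $\tau=0$, part (a) implies
\begin{equation}\label{eq:VL}
(KL)^{-1}\Lambda_t\preceq V_t\preceq KL\Lambda_t,\qquad |\log\det V_t-\log\det\Lambda_t|\le K\log\ell .
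\end{equation}

\begin{lemma}\label{lem:excite}
There are constants $\delta_0\in(0,1/2)$ and $c>0$ with the following property. Fix $b\in(0,1]$ and $\delta\in(0,\delta_0]$, and let $\tau=2\lceil T^{\delta b}\rceil$ and $t_b=\lceil T^b\rceil$. Almost surely, for all large $\ell$, if $[\tau,t_b)$ is calm then $\lambda_{\min}(V_{t_b})\ge cb\ell$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:excite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
Fix $\delta\in(0,\delta_0]$. The constants below do not depend on $\delta$ or $b$, although the threshold for $\ell$ does.

\step{Step 1: a window without bursts.} By Lemmas~\ref{lem:few} and~\ref{lem:poly}, for large $\ell$ there are at most $3d$ $\ell^3$-bursts in $[0,T]$. We call them simply bursts. The intervals $[T^{\delta b},T^b)$ with $b\in\{\delta,\delta^2,\dots,\delta^{3d+1}\}$ are disjoint, so one of them contains no burst. Fix such a $b$, and let $\tau$ and $t_b$ be as in Lemma~\ref{lem:excite}. Although $b$ is random, it lies in a fixed finite set, so Lemmas~\ref{lem:calm} and~\ref{lem:excite} apply to it.

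\step{Step 2: the window extends to $T$.} Suppose that $t_b\le t\le T$ and that $[T^{\delta b},t)$ contains no burst. We have $\rho^{\tau/2}T^K\to0$. So \eqref{eq:contract}, \eqref{eq:max} and Lemma~\ref{lem:poly} give $\|\phi_s\|^2\le K\ell^3$, and hence $h_s\le K\ell^3$, for $s\in[\tau,t)$. Lemma~\ref{lem:poly} then gives $\sum_{\tau\le s<t}\|e_s\|^2\le K\ell^4$, and $[\tau,t)$ is calm by \eqref{eq:zeta}.

By \eqref{eq:restart} and Lemmas~\ref{lem:poly} and~\ref{lem:calm}, $W_t\le K\log\tau+K\log\ell\le K\delta b\ell$. By Lemma~\ref{lem:excite}, $\lambda_{\min}(V_t)\ge cb\ell$. Thus, for a constant $K_*$,
\begin{equation}\label{eq:small}
\|\tTh_t\|^2\le W_t/\lambda_{\min}(V_t)\le K_*\delta .
\end{equation}
If $K_*\delta\le\kappa^2$, then $t$ is not a burst. By induction starting at $t_b$, \eqref{eq:small} holds for all $t\in[t_b,T]$, and in particular on $[T/2,T]$. Taking one such $\delta$ gives $\liminf\lambda_{\min}(V_t)/\log t>0$. Letting $\delta\to0$ along a sequence gives $\tTh_t\to0$.

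\step{Step 3: rates.} Now $\|e_t\|\le\kappa\|\phi_t\|$ for all large $t$, so $\|\phi_t\|^2=O(\log t)$. Lemma~\ref{lem:poly} gives $R_t=O(\log^2t)$, and so $[0,T)$ is calm for all large $\ell$. Apply Lemma~\ref{lem:calm} with $\tau=0$ and $\ell=\lceil\log_2t\rceil$. By \eqref{eq:restart} and \eqref{eq:VL}, and because $\xi_t$ lies in the range of $\Gamma$,
\begin{equation}\label{eq:final}
W_t=O(\log\log t),\qquad D_t=\log\det\Lambda_t+O(\log\log t),\qquad \xi_t'V_t^{-1}\xi_t=O(t^{-1}\log^{13}t).
\end{equation}
This proves the rate for $\|\tTh_t\|$, and shows that $\tTh_t\xi_t\to0$. Hence
\[
\|e_t\|\le\|\tTh_t\xi_t\|+\|\tTh_t\|\,\|\mu_t+\zeta_t\|=o(1)(1+\|\zeta_t\|).
\]
Since $F$ is a contraction in $\|\cdot\|_*$, the recursion in \eqref{eq:zeta} yields $\zeta_t\to0$, and so $e_t\to0$. The last two claims follow from the ergodic theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
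The sequence $\mu_t+\zeta_t$ is bounded and $\lambda_{\min}(V_t)\to\infty$, so \eqref{eq:final} gives $h_t\to0$. Thus $\sum_{s<t}h_s/(1+h_s)=(1+o(1))D_t$. Fix $l\in\R^m$, sum the identity \eqref{eq:identity} in Appendix~\ref{app:energy}, and apply Lemma~\ref{lem:standard}(i) to its two martingale terms. This gives
\[
(1+o(1))\sum_{s<t}(l'e_s)^2=(l'\Sigma l+o(1))D_t+O(1+W_t).
\]
The theorem follows from \eqref{eq:final} and polarization.
\end{proof}

\subsection{Proof of Lemma \ref{lem:growth}}\label{sec:growth}

By \eqref{eq:det}, the determinant of $\widehat B_s$ is unlikely to lose more than a polynomial factor in one step, and it grows when $a_s$ is very large. The task is to exclude a gradual decay. We show that if $\widehat B_s$ is nearly singular and the next two inputs are not large, then $a_s$ or $a_{s+1}$ is very large.

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Let $w_t^\perp$ be the projection of $w_t$ on the kernel of $CE$, so that $w_t=(CE)^+\varepsilon_t+w_t^\perp$. Let $\cF_s^+=\sigma(\cF_s,w_{s+1}^\perp)$. The block diagonal $d\times2m$ matrix $N=\operatorname{diag}(E(CE)^+,I_m)$ is injective, and
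\begin{equation}\label{eq:fresh}
\phi_{s+1}=\bar\phi_s+N(\eta_{s+1};u_{s+1}),
\end{equation}
where $\bar\phi_s=([A,B]\phi_s+Ew^\perp_{s+1}-E(CE)^+e_s;\,0)$ is $\cF_s^+$-measurable. Write $\Theta_sN=[\widehat A_s,\widehat B_s]$ and $N'k_s=(k_s^y;k_s^u)$. For $\nu\in\R$, put
\[
Q_s(\nu)=[\widehat A_s+\nu I,\ \widehat B_s]\in\R^{m\times2m}.
\]

\step{Step 1: a good event.} Let $R$ be a large power of two. Call $s\le R$ \emph{moderate} if $\max_{r\le s}\|\phi_r\|\le R$. We work on the event that $\|w_s\|\le R$ for $1\le s\le R+1$. If $s$ is moderate, then $\|\eta_{s+1}\|\le R^2$, and $V_{s+1}$, $k_s$, $\Theta_s$, $\Theta_{s+1}$, $\bar\phi_s$ and $x_{s+1}$ have norms at most $R^K$.

Let $P$ be a polynomial of degree at most two on $\R^m$ with $\cF_s^+$-measurable coefficients, and let $\|P\|$ be the norm of its coefficient vector. By Lemma~\ref{lem:standard}(iv), the set $\{\eta:\|\eta\|\le R^2,\ |P(\eta)|<R^{-K_0}\|P\|\}$ has volume at most $KR^{2m-K_0/2}$. Given $\cF_s$, the pair $(\eta_{s+1},w_{s+1}^\perp)$ has a density bounded by a constant. Integrating over $\|w_{s+1}^\perp\|\le R$, we can fix $K_0$ such that, outside an event of probability $R^{-3}$,
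\begin{equation}\label{eq:anti}
|P(\eta_{s+1})|\ge R^{-K_0}\|P\|\qquad\text{if $s$ is moderate.}
\end{equation}
For each $s\le R$ we use \eqref{eq:anti} for at most four polynomials, each defined on the whole sample space. By the Borel--Cantelli lemma, all these inequalities and the bound on the noise hold almost surely for all large $R$. The rest of the proof is deterministic.

The first polynomial is $1+a_s'\eta$. With \eqref{eq:det}, it gives for moderate $s$
\begin{equation}\label{eq:onestep}
|\det\widehat B_{s+1}|\ge R^{-K_0}\max(1,\|a_s\|)\,|\det\widehat B_s|.
\end{equation}

\step{Step 2: one control equation.} Let $\omega>0$, and write $X\approx Y$ if $\|X-Y\|\le\omega R^K$, with $K$ not depending on $\omega$. Define the $\cF_s^+$-measurable quantities
\[
g_s=\Theta_s\bar\phi_s-y^*_{s+2},\qquad \nu_s=k_s'\bar\phi_s-a_s'g_s .
\]
Suppose that $s+1$ is moderate and $\|a_s\|\le R^{2K_0}$. Let $l$ be an $\cF_s$-measurable unit vector with $l'\widehat B_s\approx0$. We claim that
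\begin{equation}\label{eq:degenerate}
l'Q_s(\nu_s)\approx0,\qquad k_s'N\approx a_s'Q_s(\nu_s).
\end{equation}
Drop the subscript $s$, and write $\eta=\eta_{s+1}$, $u=u_{s+1}$ and $\chi=k'\phi_{s+1}$. By \eqref{eq:update} and \eqref{eq:fresh}, the equation $\Theta_{s+1}\phi_{s+1}=y^*_{s+2}$ reads
\begin{equation}\label{eq:control}
\widehat A\eta+\widehat Bu+\chi\eta+g=0,\qquad\text{where}\quad \chi=k'\bar\phi+(k^y)'\eta+(k^u)'u .
\end{equation}
Multiplying by $a'$ and using $a'\widehat B=(k^u)'$, we get $\chi(1+a'\eta)=\nu+(k^y-\widehat A'a)'\eta$. Multiplying \eqref{eq:control} by $(1+a'\eta)l'$ then gives
\[
P(\eta):=(1+a'\eta)\,l'(\widehat A\eta+g)+\big(\nu+(k^y-\widehat A'a)'\eta\big)\,l'\eta=-(1+a'\eta)\,l'\widehat Bu\approx0 .
\]
By \eqref{eq:anti}, $\|P\|\approx0$. The constant term gives $l'g\approx0$, and the linear term then gives $l'(\widehat A+\nu I)\approx0$. After substituting this into the quadratic term, we find that the coefficients of
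\[
\big((k^y-(\widehat A+\nu I)'a)'\eta\big)(l'\eta)
\]
are $\approx0$. For any vector $x$, the coefficient vector of $(x'\eta)(l'\eta)$ has norm at least $c\|x\|$. So $(k^y)'\approx a'(\widehat A+\nu I)$, which proves \eqref{eq:degenerate}.

\step{Step 3: two control equations.} Suppose that $s+2$ is moderate, that the smallest singular value of $\widehat B_s$ is at most $\omega$, and that $\|a_s\|,\|a_{s+1}\|\le R^{2K_0}$. We derive a contradiction when $\omega=R^{-K_1}$ and $K_1$ is a large constant.

Let $l$ be a measurably chosen unit vector minimizing $\|l'\widehat B_s\|$, and let $M=I+\eta_{s+1}a_s'$. By \eqref{eq:update} and \eqref{eq:degenerate},
\begin{equation}\label{eq:Qnext}
Q_{s+1}(\nu_s)=Q_s(\nu_s)+\eta_{s+1}k_s'N\approx MQ_s(\nu_s).
\end{equation}
Let $\tilde l$ be the unit vector in the direction of $(M')^{-1}l$. It is $\cF_{s+1}$-measurable, and $\tilde l'M$ is a multiple of $l'$ of norm at most $\|M\|\le R^K$. Hence $\tilde l'Q_{s+1}(\nu_s)\approx0$, and in particular $\tilde l'\widehat B_{s+1}\approx0$.

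Now apply \eqref{eq:degenerate} at time $s+1$ with $\tilde l$. Its first part gives $\tilde l'Q_{s+1}(\nu_{s+1})\approx0$, so $\nu_{s+1}\approx\nu_s$. Its second part, together with \eqref{eq:Qnext}, gives
\[
k_{s+1}'N\approx a_{s+1}'MQ_s(\nu_s)\approx a_{s+1}'M(I-ll')Q_s(\nu_s).
\]
Thus $N'k_{s+1}$ is within $\omega R^K$ of the row space of $(I-ll')Q_s(\nu_s)$. This space is $\cF_s^+$-measurable and has dimension at most $m-1$. On the other hand, by \eqref{eq:fresh},
\[
(1+h_{s+1})N'k_{s+1}=N'V_{s+1}^{-1}\bar\phi_s+(N'V_{s+1}^{-1}N)(\eta_{s+1};u_{s+1}).
\]
Here $V_{s+1}$ is $\cF_s$-measurable, and both $h_{s+1}$ and $\|(N'V_{s+1}^{-1}N)^{-1}\|$ are at most $R^K$. So $(\eta_{s+1};u_{s+1})$ is within $\omega R^K$ of an $\cF_s^+$-measurable affine space of dimension at most $m-1$. It follows that $\eta_{s+1}$ is within $\omega R^K$ of an $\cF_s^+$-measurable hyperplane in $\R^m$. Applying \eqref{eq:anti} to the signed distance from this hyperplane gives $R^{-K_0}\le\omega R^K$, which is false for large $K_1$.

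The four polynomials used at a given time are therefore $1+a_s'\eta$, this signed distance, and the polynomial of Step 2 for two choices of unit vector.

\step{Step 4: conclusion.} Let $s+2$ be moderate. If the smallest singular value of $\widehat B_s$ is at most $\omega$, then Step 3 and \eqref{eq:onestep} give $|\det\widehat B_{s+2}|\ge|\det\widehat B_s|$. Otherwise \eqref{eq:onestep} gives $|\det\widehat B_{s+2}|\ge\omega^mR^{-2K_0}$. By induction, $|\det\widehat B_s|\ge R^{-K}$ for all even moderate $s$.

If $t-1$ is moderate, at most two more uses of \eqref{eq:onestep} give $|\det\widehat B_t|\ge R^{-K}$. By Cramer's rule, $\|\phi_t\|\le R^K$. It remains to take for $R$ the least power of two above $t+\max_{s<t}\|\phi_s\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:excite}}\label{sec:excite}

We approximate $e_s$ by an explicit cubic polynomial in the noise. Every dyadic block of time brings new randomness into this polynomial, so no fixed linear filter of $y^*_{s+1}+e_s$ can be small on most blocks.

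\begin{proof}[Proof of Lemma \ref{lem:excite}]
Constants do not depend on $b$ or $\delta$. By Lemma~\ref{lem:poly}, if $\delta_0$ is small then $\tau\le T^{b/8}$ and the $\cF_\tau$-measurable event $\mathcal E=\{\|V_\tau\|\le T^{b/8}\}$ occurs, for all large $\ell$. Let $\cJ=[T^{b/4},T^{b/2}]$, and define
\[
\bar V_s=V_s+LI,\qquad \bar\Lambda_s=V_\tau+\Lambda_{\tau,s},\qquad S_s^\circ=\sum_{\tau\le r<s}\phi_r^\circ\varepsilon_{r+1}',\qquad e_s^\circ=-(S^\circ_{s-d})'\bar\Lambda_s^{-1}\phi^\circ_s .
\]
Note that $\bar\Lambda_s$ is $\cF_\tau$-measurable. Steps 1, 3 and 4 assume that $[\tau,t_b)$ is calm. Step 2 does not.

\step{Step 1: approximation.} We show that
\begin{equation}\label{eq:approx}
\sum_{\tau+d\le s<t_b}\min(\|e_s-e_s^\circ\|^2,1)\le K\delta b\ell .
\end{equation}
By \eqref{eq:restart},
\begin{equation}\label{eq:three}
e_s=\tTh_\tau V_\tau V_s^{-1}\phi_s-S_s'(V_s^{-1}-\bar V_s^{-1})\phi_s-S_s'\bar V_s^{-1}\phi_s .
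\end{equation}
Calmness and \eqref{eq:max} give $\bar h_s\le\|\phi_s\|^2/L\le1$. By \eqref{eq:Phi}, at most $K\log\ell$ times have $1+h_s\ge2(1+\bar h_s)$. Each contributes at most one to \eqref{eq:approx}, and we discard them. At the remaining times, $h_s\le3$ and $h_s-\bar h_s\le4(\Phi_s-\Phi_{s+1})$.

With $X=\tTh_\tau V_\tau$, the first term of \eqref{eq:three} has squared norm $(1+h_s)\tr(X(V_s^{-1}-V_{s+1}^{-1})X')$. Its sum is at most $4W_\tau\le K\delta b\ell$. By the Cauchy--Schwarz inequality, the second term has squared norm at most $\tr(S_s'V_s^{-1}S_s)(h_s-\bar h_s)$. Its sum is at most $K\log^2\ell$, by Lemma~\ref{lem:calm}(c) and \eqref{eq:Phi}.

For the third term, Lemma~\ref{lem:calm}(a) gives $\|\bar\Lambda_s^{1/2}\bar V_s^{-1}\bar\Lambda_s^{1/2}-I\|\le2\ell^{-2}$, and with part (c), $\|\bar\Lambda_s^{-1/2}S_s\|^2\le K\log\ell$. Part (b) and \eqref{eq:max} give $\|\bar\Lambda_s^{-1/2}(S_s-S^\circ_{s-d})\|\le K\ell^{-3}$. Therefore
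\[
\|S_s'\bar V_s^{-1}\phi_s+e_s^\circ\|^2\le K(\log\ell)\|\zeta_s\|^2/L+\ell^{-2}(\phi_s^\circ)'\bar\Lambda_s^{-1}\phi_s^\circ .
\]
The last quadratic form is at most $K(\bar h_s+\|\zeta_s\|^2/L)$, and $\sum_s\bar h_s\le2D_T\le K\ell$. So these errors sum to $o(1)$, and \eqref{eq:approx} follows.

\step{Step 2: a fixed filter.} Fix a deterministic unit vector $\lambda=(\lambda_0;\dots;\lambda_{d-1})\in\R^{md}$, and let
\[
f_s=\sum_{j<d}\lambda_j'(y^*_{s+1-j}+e^\circ_{s-j}).
\]
We claim that on $\mathcal E$, for $s\in\cJ$,
\begin{equation}\label{eq:second}
\Exp[f_s^2\mid\cF_{\lfloor s/2\rfloor}]\ge c/s .
\end{equation}
Given $\cF_{s-d}$, the variable $f_s$ is affine in $w_{s-d+1},\dots,w_s$. The coefficient of $w_{s-i}$ is $-\beta_i$, where
\[
\beta_i=\sum_{j\le i}(F^{i-j}G)'\bar\Lambda_{s-j}^{-1}S^\circ_{s-j-d}\lambda_j .
\]
So $\Exp[f_s^2\mid\cF_{s-d}]\ge c\sum_{i<d}\|\beta_i\|^2$.

Expanding $S^\circ$ writes $\beta_i$ as a sum over $r$ of martingale differences, bilinear in $(\phi_r^\circ,\varepsilon_{r+1})$. Keep those with $s/2<r\le3s/4$, and note that $\phi^\circ_r-Gw_r$ is $\cF_{r-1}$-measurable. Since $w_r$ and $\varepsilon_{r+1}$ are independent with nonsingular covariances,
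\[
\Exp[\|\beta_i\|^2\mid\cF_{\lfloor s/2\rfloor}]\ge cs\,\|Y_i\|^2,\qquad Y_i:=\sum_{j\le i}Y_{ij}\otimes\lambda_j',\qquad Y_{ij}:=(F^{i-j}G)'\bar\Lambda_{s-j}^{-1}G .
\]
On $\mathcal E$ we have $(s/2)\Gamma\preceq\bar\Lambda_{s-j}\preceq KsI$, and the columns of each $F^iG$ lie in the range of $\Gamma$. Hence $\|Y_{ii}\|\ge c/s$ and $\|Y_{ij}\|\le K/s$. This gives $\|\lambda_i\|\le Ks\|Y_i\|+K\sum_{j<i}\|\lambda_j\|$. By induction on $i$, $\max_i\|Y_i\|\ge c/s$, which proves \eqref{eq:second}.

Given $\cF_{\lfloor s/2\rfloor}$, $f_s$ is a polynomial of degree at most three in the later noise. Lemma~\ref{lem:bonami} and the Paley--Zygmund inequality give $\Pro(f_s^2\ge c/s\mid\cF_{\lfloor s/2\rfloor})\ge c$ on $\mathcal E$. For each block $[2^i,2^{i+1})\subset\cJ$, the sum of $\min(f_s^2,1/s)$ over the block lies in $[0,1]$ and is $\cF_{2^{i+1}}$-measurable. On $\mathcal E$, its conditional mean given $\cF_{2^{i-1}}$ is at least $c$. There are at least $b\ell/9$ such blocks with $i$ even. By Azuma's inequality, for a constant $c_1\in(0,1)$,
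\begin{equation}\label{eq:azuma}
\Pro\Big(\mathcal E,\ \sum_{s\in\cJ}\min(f_s^2,1)<c_1b\ell\Big)\le e^{-cb\ell}.
\end{equation}

\step{Step 3: all filters.} Let $z_s=(v_s;\dots;v_{s-d+1})$ and $\Psi=\sum_{s\in\cJ}z_sz_s'$. Define $\Psi^*$ in the same way, with $y^*_{s+1}$ in place of $v_s$. The norm given by $|\lambda|^2=\lambda'\Psi^*\lambda+\ell^6\|\lambda\|^2$ is deterministic. By calmness and \eqref{eq:zeta}, $\sum_{\tau\le s<t_b}\|e_s\|^2\le K\ell^5$. Hence $\lambda'\Psi\lambda\le2|\lambda|^2$ for all $\lambda$, and every unit vector with $\lambda'\Psi\lambda\le\ell$ has $|\lambda|\le2\ell^3$.

Take a $1$-net of $\{\lambda:\|\lambda\|=1,\ |\lambda|\le2\ell^3\}$ in the norm $|\cdot|$, with at most $(5\ell^3)^{md}$ points. Almost surely, for all large $\ell$, the event in \eqref{eq:azuma} occurs for no point of the net. By \eqref{eq:approx}, each such point satisfies
\[
\lambda'\Psi\lambda\ge\tfrac12\sum_{s\in\cJ}\min(f_s^2,1)-K\delta b\ell\ge c_1b\ell/4,
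\]
provided that $\delta_0$ is small. Moving to the nearest point of the net changes $(\lambda'\Psi\lambda)^{1/2}$ by at most $\sqrt2$. Thus $\lambda_{\min}(\Psi)\ge c_1b\ell/5$.

\step{Step 4: from filters to regressors.} Write $\det(I-zF)=\sum_{i=0}^d\alpha_iz^i$, and put $F_j=\sum_{i\le j}\alpha_iF^{j-i}$. By \eqref{eq:rec} and the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
\sum_{i=0}^d\alpha_i\phi_{s-i}=\sum_{j<d}F_j(Hv_{s-j}+Gw_{s-j}).
\end{equation}
The pair $(F,[H,G])$ is controllable. Indeed, choosing $v_t$ freely is the same as choosing $u_t$ freely, and by (C.III) the state can be steered anywhere. Since $\alpha_0=1$, it follows that $\sum_{j<d}\|x'F_j[H,G]\|^2\ge c$ for all unit vectors $x\in\R^d$.

Let $x$ be a unit vector with $x'V_{t_b}x\le\ell$; the other unit vectors satisfy the claimed bound already. By Lemma~\ref{lem:calm}(a), $x'\Gamma x\le KLT^{-b}$, and so $\|x'F_jG\|^2\le KLT^{-b}$ for $j<d$. Hence $\lambda=(H'F_j'x)_{j<d}$ has $\|\lambda\|\ge c$. Multiply \eqref{eq:CH} by $x'$, square, and sum over $s\in\cJ$. With \eqref{eq:max} and Step 3, this gives
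\[
cb\ell\le\lambda'\Psi\lambda\le Kx'V_{t_b}x+K\ell LT^{-b/2}.
\]
The last term tends to zero, which completes the proof.
\end{proof}

\section{Lower bound for all admissible rules: proof of Theorem \ref{thm:lower}}\label{sec:lower}

The reference serves as a forecast of the output, and we compare it with the Bayes forecast. This is the prequential argument of Dawid \cite{D84}; see also Rissanen \cite{R86}, and Lai \cite{L86} for scalar regulation. Lemma~\ref{lem:calm} identifies the resulting bound with $\log\det\Lambda_T$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $l\in\R^m$ with $l'\Sigma l=1$. Under system $\Delta$, the vector $E^+(x_{t+1}-[A,B]\phi_t)=\Delta\phi_t+w_{t+1}$ is observed. Multiplying by $l'CE$ gives the scalar observation
\[
o_{t+1}=\theta'\phi_t+l'\varepsilon_{t+1},\qquad \theta:=\Delta'E'C'l .
\]
The observable forecast $\hat o_{t+1}=l'(y^*_{t+1}-C[A,B]\phi_t)$ satisfies $\theta'\phi_t-\hat o_{t+1}=l'e_t$.

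Give $\Delta$ the prior under which $\operatorname{Cov}(w_1)^{-1/2}\Delta$ has independent standard normal entries. After whitening and rotating the noise, both the prior and the likelihood factor over rows, and $\theta\sim N(0,I)$ is one of the rows. Let $V_t=I+\sum_{s<t}\phi_s\phi_s'$ and $\theta_t=V_t^{-1}\sum_{s<t}\phi_so_{s+1}$. The product of the Bayes predictive densities of $o_1,\dots,o_t$ is then a Gaussian integral, equal to
\[
q_t=(2\pi)^{-t/2}(\det V_t)^{-1/2}\exp\Big\{-\tfrac12\sum_{s<t}(l'\varepsilon_{s+1})^2-\tfrac12\|\theta\|^2+\tfrac12(\theta-\theta_t)'V_t(\theta-\theta_t)\Big\}.
\]
Let $p_t=(2\pi)^{-t/2}\exp\{-\frac12\sum_{s<t}(o_{s+1}-\hat o_{s+1})^2\}$. Under the Bayes mixture, $p_t/q_t$ is a nonnegative martingale in the filtration of the observations, so it is bounded almost surely. By Fubini's theorem, the same is true under almost every $\Delta$. Taking logarithms,
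\begin{equation}\label{eq:preq}
\sum_{s<t}(l'e_s)^2+2\sum_{s<t}(l'e_s)(l'\varepsilon_{s+1})\ge\log\det V_t-(\theta-\theta_t)'V_t(\theta-\theta_t)-O(1).
\end{equation}

Now fix such a $\Delta$ for which (C.I) holds. Since $\log\det\Lambda_t=O(\log t)$, we need only consider large $t$ with $R_t\le\log^2t$. For these, $[0,t)$ is calm with $\ell=\lceil\log_2t\rceil$, by \eqref{eq:zeta}. We have $V_t(\theta-\theta_t)=\theta-S_tl$. So by Lemma~\ref{lem:calm}(c) and \eqref{eq:VL}, the right side of \eqref{eq:preq} is at least $\log\det\Lambda_t-O(\log\log t)$. Lemma~\ref{lem:standard}(i) then gives
\[
\sum_{s<t}(l'e_s)^2\ge(1-o(1))\log\det\Lambda_t .
\]
Apply this with $l$ proportional to each vector of an orthonormal eigenbasis of $\Sigma$, multiply by the corresponding eigenvalue, and add.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the multivariable self-tuning regulator, with ordinary least squares and no protection against a singular gain estimate, is stable, consistent and asymptotically efficient. Near-singularity causes only a bounded number of large excursions, and between them the regulator's own errors supply the information that it needs.

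It would be of interest to treat longer delays, colored noise, and noise with only finitely many moments. Our argument also gives no useful bound on the transient, and the tail of the regret at a finite horizon remains to be determined.

\appendix

\section{Proofs of the remaining lemmas}

\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}

For $l\in\R^m$, let $W_t(l)=l'\tTh_tV_t\tTh_t'l$. We have $\tTh_{t+1}V_{t+1}=\tTh_tV_t-\varepsilon_{t+1}\phi_t'$. The Sherman--Morrison formula then gives
\begin{equation}\label{eq:identity}
W_{t+1}(l)=W_t(l)-\frac{(l'e_t)^2+2(l'e_t)(l'\varepsilon_{t+1})}{1+h_t}+\frac{h_t}{1+h_t}(l'\varepsilon_{t+1})^2 .
\end{equation}
By Lemma~\ref{lem:standard}(i), the sum of the cross terms is $o(\sum_s(l'e_s)^2/(1+h_s))+O(1)$. By the same lemma, the sum of the last terms is $(l'\Sigma l+o(1))\sum_sh_s/(1+h_s)+O(1)$. Use $h/(1+h)\le\log(1+h)$, and sum over an orthonormal basis of vectors $l$. \qed

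\subsection{Proof of Lemma \ref{lem:calm}}\label{app:calm}

(a) Fix $t\in[\tau,T]$, and write $\Lambda=\Lambda_{\tau,t}$ and $\widetilde G_j=\Lambda^{-1/2}F^jG$. The columns of $F^jG$ lie in the range of $\Gamma$, so $\|\widetilde G_j\|\le K\rho_0^j(L+t-\tau)^{-1/2}$ for some $\rho_0<1$. Also $\sum_{\tau\le s<t}\|\Lambda^{-1/2}\mu_s\|^2\le d$. The matrix
\[
\Lambda^{-1/2}\Big(LI+\sum_{\tau\le s<t}\phi_s^\circ(\phi_s^\circ)'\Big)\Lambda^{-1/2}-I
\]
is the sum of the following terms: $\sum_s\Lambda^{-1/2}\mu_sw_{s-j}'\widetilde G_j'$ and its transpose for each $j\ge0$, and
\[
\sum_s\widetilde G_i\big(w_{s-i}w_{s-j}'-\Exp[w_{s-i}w_{s-j}']\big)\widetilde G_j'
\]
for each $i,j\ge0$. For fixed $i$ and $j$, each term is a sum of martingale differences.

By subgaussianity, $\|w_s\|^2$ has $L^{2\ell}$ norm at most $K\ell$. Lemma~\ref{lem:standard}(iii) therefore bounds the $L^{2\ell}$ norm of each entry of the matrix by $K\ell^2/\sqrt L=K\ell^{-4}$. By Markov's inequality, an entry exceeds twice this bound with probability at most $T^{-2}$. A union bound over $t$ and the Borel--Cantelli lemma show that the matrix has norm at most $K\ell^{-4}$ for all $t\in[\tau,T]$, once $\ell$ is large. If $[\tau,t)$ is calm, replacing $\phi_s^\circ$ by $\phi_s=\phi_s^\circ+\zeta_s$ changes the matrix by at most $K(\ell^5/L)^{1/2}$, by the Cauchy--Schwarz inequality. This proves (a).

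\smallskip
(b) Apply Lemma~\ref{lem:standard}(ii) to each entry, with $\Omega=1$ and failure probability $\ell^{-2}$. On a calm interval, the squared entry is at most $K\ell^5\log\ell$. The Borel--Cantelli lemma gives (b).

\smallskip
(c) For each $i\ge0$ for which it exists, let $t_i$ be the first $t\in[\tau,T]$ with $\det\Lambda_{\tau,t}\ge2^i$, and put $\Omega_i=\Lambda_{\tau,t_i}/L$. There are at most $K\ell$ of these deterministic matrices. Apply Lemma~\ref{lem:standard}(ii) to each $\Omega_i$ and each column of $S_t$, with failure probability $\ell^{-3}$. Almost surely, all the resulting bounds hold for large $\ell$.

Given a calm $[\tau,t)$, take the largest $i$ with $2^i\le\det\Lambda_{\tau,t}$. By (a), $\Omega_i+U_t\preceq KV_t$ and $\Omega_i+U_t\preceq3\Lambda_{\tau,t}$. The second relation gives $\det(\Omega_i+U_t)/\det\Omega_i\le2(3L)^d$. Hence
\[
\tr(S_t'V_t^{-1}S_t)\le K\tr\big(S_t'(\Omega_i+U_t)^{-1}S_t\big)\le K\log\ell ,
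\]
which proves (c). \qed

\section{Auxiliary Results}

\begin{lemma}\label{lem:standard}
Let $\{\epsilon_{s}\}$ be real martingale differences with respect to $\{\cF_s\}$, and let $X_s$ be $\cF_s$-measurable.
\begin{enumerate}
\item[(i)] \textup{\cite[Lemma 2]{LW82}} If the $X_s$ are real and the conditional variances of the $\epsilon_s$ are bounded, then almost surely $\sum_{s<t}X_s\epsilon_{s+1}=o(\sum_{s<t}X_s^2)+O(1)$.
\item[(ii)] \textup{\cite[Theorem 1]{APS11}} Let the $X_s$ be vectors, let the $\epsilon_s$ be conditionally $\sigma$-subgaussian, and let $\Omega\succ0$ be deterministic. Put $\Omega(t)=\Omega+\sum_{s<t}X_sX_s'$. With probability at least $1-\gamma$, for all $t$,
\[
\Big\|\Omega(t)^{-1/2}\sum_{s<t}X_s\epsilon_{s+1}\Big\|^2\le\sigma^2\log\frac{\det\Omega(t)}{\gamma^2\det\Omega}.
\]
\item[(iii)] \textup{\cite{Bu88}} For $p\ge2$, $\|\sum_s\epsilon_s\|_{L^p}\le(p-1)(\sum_s\|\epsilon_s\|_{L^p}^2)^{1/2}$.
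\item[(iv)] \textup{\cite{BG73}} Let $P$ be a polynomial of degree at most two, let $\mathcal B\subset\R^m$ be a ball, and let $\mathcal A\subset\mathcal B$ have positive volume. Then $\sup_{\mathcal B}|P|\le(4m\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal A)^2\sup_{\mathcal A}|P|$.
\end{enumerate}
\end{lemma}

The last lemma is a standard form of Bonami's inequality \cite{Bo70}. We include the usual induction.

\begin{lemma}\label{lem:bonami}
Under \textup{(C.II)}, every polynomial $f$ of degree at most three in finitely many of the $w_t$ satisfies $\Exp f^4\le K(\Exp f^2)^2$.
\end{lemma}
\begin{proof}
Let $\{p_\alpha\}$ be an orthonormal basis of the centered polynomials of degree at most three in $w_1$. Since this space has finite dimension, $\Exp(\sum_\alpha b_\alpha p_\alpha)^4\le K'(\sum_\alpha b_\alpha^2)^2$ for some $K'$ and all real $b_\alpha$. Let $M=\max(16,3K')$. We show by induction on the number of variables that $\Exp f^4\le M^k(\Exp f^2)^2$ whenever $\deg f\le k\le3$. The claim is trivial for constants.

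Write $f=g+\psi$, where $\psi=\sum_\alpha p_\alpha(w_t)g_\alpha$ and $w_t$ is the last variable. The polynomials $g$ and $g_\alpha$ do not involve $w_t$, and have degrees at most $k$ and $k-1$ respectively. Since $\Exp g^3\psi=0$,
\begin{align*}
\Exp f^4&\le\Exp g^4+8\,\Exp g^2\psi^2+3\,\Exp\psi^4\\
&\le M^k(\Exp g^2)^2+8M^{k-1/2}\,\Exp g^2\,\Exp\psi^2+3K'M^{k-1}(\Exp\psi^2)^2,
\end{align*}
by the Cauchy--Schwarz inequality and the induction hypothesis. This is at most $M^k(\Exp g^2+\Exp\psi^2)^2=M^k(\Exp f^2)^2$.
\end{proof}

\end{document}
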